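# An Elementary Proof of the Error Estimate for Score-Based Deterministic Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Elamvazhuthi, Zhang, Jacobs, Oymak and Pasqualetti bound the sampling error of a diffusion model whose forward process is the porous medium equation. Their proof rests on the Wasserstein contraction of that equation, and hence on displacement convexity. We prove the estimate without either. We compare a forward particle with a noise sample that does not move, and use only Taylor's inequality, an energy identity and Grönwall's lemma. The argument halves the exponent in the initialization error. The coefficient of the score matching error needs a correction, since the printed one is too small in general. We obtain the best dimension-free coefficient, which is at most the printed one under the conventions of the original proof.

## 1 Introduction

Score-based generative models turn data into noise by a forward process and learn to run that process backward (Song et al. 2021). Their output has two sources of error: the score is known only approximately, and the backward process starts from the noise distribution instead of the true terminal distribution. Wasserstein bounds on the effect of the score error were given by Kwon, Fan, and Lee (2022), Albergo and Vanden-Eijnden (2023), and Benton, Deligiannidis, and Doucet (2024).

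Elamvazhuthi et al. (2024) proposed a deterministic forward process whose limit is the quadratic porous medium equation. Their main result, Lemma 6.4 of that paper, bounds both errors for this limit. The hard ingredient is the contraction of the forward equation in the 2-Wasserstein distance, which they take from the theory of gradient flows.

We show that this ingredient is unnecessary. The forward velocity is $-\nabla w$, where $w$ is the current density minus the noise density. For *any* coupling $(X,Y)$ of these two densities,

$$\mathbb E\,[w(X)-w(Y)]=\int w^2\,dx. \tag{1}$$

Since the score is assumed to be Lipschitz, Taylor's inequality turns (1) into a differential inequality for $\mathbb E|X_t-Y|^2$. This controls the terminal density in both $W_2$ and $L^2$. The first bound handles short time horizons and the second handles long ones.

Section 2 reviews earlier arguments. Section 3 describes the algorithm and the estimate, including the correction that its statement requires. Section 4 fixes notation. Section 5 contains the proof, followed by an example showing that the correction is unavoidable.

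## 2 Background

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with volume $1$ and diameter $D$. Let $V\in C^2(\mathbb R^d)$ be $\lambda$-strongly convex, $\lambda>0$, and suppose that $\rho_n=-V$ is a probability density on $\Omega$. This is the noise distribution. The data distribution $\rho_d$ evolves by

$$\partial_t\rho=\nabla\cdot\big(\rho\,\nabla(\rho+V)\big),\qquad \rho(0)=\rho_d, \tag{2}$$

with zero flux through $\partial\Omega$. The original proof combines two stability theorems for Lipschitz flows (Bonnet and Frankowska 2021; Benton, Deligiannidis, and Doucet 2024) with the contraction

$$W_2(\rho(T),\rho_n)\le e^{-\lambda T}W_2(\rho_d,\rho_n). \tag{3}$$

The stability theorems reduce to a standard Grönwall argument, as in the works cited in the introduction. We include that argument as Lemma 5.3 and claim no novelty for it.

Inequality (3) is deeper. It comes from displacement convexity (McCann 1997; Otto 2001; Ambrosio, Gigli, and Savaré 2005, Theorem 11.2.1). Other proofs use the dynamic formulation of $W_2$ and Bochner's formula (Otto and Westdickenberg 2005), or Brenier's map and the Monge–Ampère equation (Bolley and Carrillo 2014). Fournier and Perthame (2019, Section 6) remark that their coupling method does not seem to apply directly to the porous medium equation, and they too use Brenier's map. The recent stability formulas of Carrillo, Gwiazda, and Skrzeczkowski (2026) take geodesic convexity, or a Lipschitz bound on the semigroup, as an input.

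Our substitute for (3) is Lemma 5.2. Its closest relative that we know of is the analysis of maximum mean discrepancy flows by Arbel et al. (2019, Theorem 6). They bound the energy in terms of the initial Wasserstein distance, using a weak form of convexity along optimal transport geodesics. Our $w$ is the $L^2$ analogue of their witness function, but we keep one coupling throughout and need no geodesics. Two other devices are borrowed. Adding time multiplied by energy to a squared distance is classical for convex gradient flows. Measuring the initialization error in total variation is standard for diffusion models (Chen et al. 2023).

## 3 Deterministic Diffusion Algorithm

Fix $T>0$. A Borel vector field $s(t,x)=s(t,x,\theta)$ is trained to approximate $-\nabla\rho(T-t,x)$. Samples are produced by the confined reverse process

$$\dot Z_t\in b(t,Z_t)-N(Z_t),\qquad b=\nabla V-s,\qquad Z_t\in\bar\Omega, \tag{4}$$

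started from $Z_0\sim\rho_n$. Here

$$N(z)=\{\nu:\ \nu\cdot(z-x)\ge0\ \text{ for all }x\in\bar\Omega\}$$

is the outward normal cone. It represents the confining term $d\psi$ of Elamvazhuthi et al. (2024), which their algorithm implements by projection. The sign of $s$ follows their equations (28) and (32). The law of $Z_t$ is denoted by $\rho_\theta(t)$.

Their hypotheses are the following.

* **(H1)** The probability densities $\rho(t)$ solve (2), and $\rho\in C^1([0,T]\times\bar\Omega)$.
* **(H2)** The fields $\nabla\rho(t,\cdot)$ and $s(t,\cdot)$ are $L$-Lipschitz on $\bar\Omega$ for every $t\in[0,T]$.
* **(H3)** $\displaystyle\int_0^T\mathbb E_{\rho(T-t)}\,|s(t,\cdot)+\nabla\rho(T-t,\cdot)|^2\,dt<\epsilon^2$.

Their further hypothesis of compact support is automatic here. The printed conclusion, with an unspecified constant $C$, is

$$W_1(\rho_\theta(T),\rho_d)\le Ce^{(L-\lambda)T}\,W_2(\rho_d,\rho_n)+\epsilon e^{LT}. \tag{5}$$

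The last term is quoted from a theorem in which the time interval is $[0,1]$ and $L$ is the Lipschitz constant of the whole drift. In (4) the drift also contains $\nabla V$, and $T$ is arbitrary. We therefore let $M>0$ be any common Lipschitz constant of the fields $b(t,\cdot)$, and put

$$A=\Big(\int_0^Te^{2Mt}\,dt\Big)^{1/2}\le e^{MT}\min\Big\{\sqrt T,\ \frac1{\sqrt{2M}}\Big\}. \tag{6}$$

This adds no hypothesis, because $M=L+\max_{\bar\Omega}\|\nabla^2V\|$ is always admissible. Theorem 5.4 proves (5) with last term $A\epsilon$. Proposition 5.5 shows that $A$ cannot be lowered, and that (5) as printed can fail when $A>e^{LT}$.

## 4 Mathematical Preliminaries and Definitions

The distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over all couplings $X\sim\mu$, $Y\sim\nu$. In particular $W_1\le W_2$. We write $\Phi_\#\mu$ for the image of $\mu$ under a map $\Phi$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Set

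$$w_t=\rho(t)+V=\rho(t)-\rho_n,\qquad \kappa=L-\lambda .$$

Equation (2) with its boundary condition means that

$$\int_\Omega\phi\,\partial_t\rho\,dx=-\int_\Omega\rho\,\nabla\phi\cdot\nabla w_t\,dx\qquad\text{for all }\phi\in C^1(\bar\Omega). \tag{7}$$

We use two textbook facts, solely to have trajectories to work with.

**Forward trajectories.** A weakly continuous curve of probability measures on $\mathbb R^d$ that solves a continuity equation, with velocity bounded and uniformly Lipschitz in space, is transported by the flow of that velocity (Ambrosio, Gigli, and Savaré 2005, Proposition 8.1.8). Extend $\rho$ by zero, and extend $-\nabla w_t$ by composing it with the nearest-point projection onto $\bar\Omega$. Then (7) gives

$$\dot X_t=-\nabla w_t(X_t),\quad X_0\sim\rho_d\qquad\Longrightarrow\qquad X_t\sim\rho(t). \tag{8}$$

The flow maps are homeomorphisms, so they carry supports onto supports. Hence a trajectory that meets $\operatorname{supp}\rho(t)$ at time $t$ lies in $\bar\Omega$ throughout $[0,T]$.

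**Reverse trajectories.** If $b$ is uniformly Lipschitz in $x$ and $\sup_x|b(\cdot,x)|\in L^2(0,T)$, then (4) has a unique absolutely continuous solution from each point of $\bar\Omega$ (Brezis 1973, Chapter III). These conditions follow from (H1)–(H3), since $\Omega$ is bounded. Let $\Phi:\bar\Omega\to\bar\Omega$ be the map $Z_0\mapsto Z_T$, so that $\rho_\theta(T)=\Phi_\#\rho_n$.

## 5 Analysis

Assume (H1)–(H3). Adding Taylor's inequality for $\rho(t)$ to the strong convexity inequality for $V$ gives

$$\nabla w_t(x)\cdot(y-x)\le w_t(y)-w_t(x)+\frac\kappa2|y-x|^2\qquad(x,y\in\bar\Omega). \tag{9}$$

We first observe that the exponent $L-\lambda$ in (5) is never negative. This explains why the estimate needs no contraction.

**Lemma 5.1.** *We have $\kappa\ge0$.*

*Proof.* Suppose $\kappa<0$. Fix $t\in(0,T)$ and let $x$ maximize $w_t$ on $\bar\Omega$. Then (9) forces $\nabla w_t(x)\ne0$. Thus $w_t$ is nonconstant with integral zero, so $\rho(t,x)\ge w_t(x)>0$. The forward trajectory $\gamma$ with $\gamma(t)=x$ therefore stays in $\bar\Omega$, and $\tau\mapsto w_t(\gamma(\tau))$ has an interior maximum at $\tau=t$. But its derivative there is $-|\nabla w_t(x)|^2\neq0$. ∎

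The next lemma is the main step.

**Lemma 5.2.** *The forward process satisfies*

$$W_2^2(\rho(T),\rho_n)+2T\,\|w_T\|_2^2\le e^{\kappa T}\,W_2^2(\rho_d,\rho_n).$$

*Proof.* Let $(X_0,Y)$ be any coupling of $\rho_d$ and $\rho_n$. Move $X_t$ by (8), keep $Y$ fixed, and put $m(t)=\mathbb E|X_t-Y|^2$. Since $X_t\sim\rho(t)$,

$$\mathbb E\,[w_t(X_t)-w_t(Y)]=\int_\Omega w_t\,(\rho(t)-\rho_n)\,dx=\|w_t\|_2^2 .$$

Hence (9) gives

$$m'(t)=2\,\mathbb E\,[\nabla w_t(X_t)\cdot(Y-X_t)]\le\kappa\,m(t)-2\|w_t\|_2^2 .$$

Multiply by $e^{\kappa(T-t)}$ and integrate. This factor is at least $1$ by Lemma 5.1, so

$$m(T)+2\int_0^T\|w_t\|_2^2\,dt\le e^{\kappa T}m(0).$$

Taking $\phi=w_t$ in (7) gives $\frac{d}{dt}\|w_t\|_2^2=-2\int_\Omega\rho\,|\nabla w_t|^2dx\le0$. The time integral is therefore at least $T\|w_T\|_2^2$. Finally, use $m(T)\ge W_2^2(\rho(T),\rho_n)$ and take the infimum over initial couplings. ∎

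For the reverse process we use the usual comparison of trajectories.

**Lemma 5.3.** *The map $\Phi$ is $e^{MT}$-Lipschitz, and $W_2(\Phi_\#\rho(T),\rho_d)\le A\epsilon$.*

*Proof.* Let $Z$ solve (4), and let $\tilde Z$ solve (4) with an integrable term $f(t)$ added to the drift. By the definition of $N$, we have $(\nu-\tilde\nu)\cdot(z-\tilde z)\ge0$ whenever $\nu\in N(z)$ and $\tilde\nu\in N(\tilde z)$. So $u=|Z-\tilde Z|$ satisfies $\dot u\le Mu+|f|$ almost everywhere. Grönwall's lemma and the Cauchy–Schwarz inequality give

$$|Z_T-\tilde Z_T|\le e^{MT}|Z_0-\tilde Z_0|+A\Big(\int_0^T|f(t)|^2dt\Big)^{1/2}.$$

The case $f=0$ is the first claim. For the second, take $Z_0=X_T$ and $\tilde Z_t=X_{T-t}$. By (8), the latter solves the perturbed equation with zero normal term and

$$f(t)=s(t,X_{T-t})+\nabla\rho(T-t,X_{T-t}).$$

Squaring, taking expectations and using (H3) gives $\mathbb E|\Phi(X_T)-X_0|^2\le A^2\epsilon^2$. ∎

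**Theorem 5.4.** *Under (H1)–(H3) we have $L\ge\lambda$ and*

$$W_1(\rho_\theta(T),\rho_d)\le C\,e^{(L-\lambda)T/2}\,W_2(\rho_d,\rho_n)+A\epsilon, \tag{10}$$

*where $C=\max\{e,\,D\sqrt{M/8}\}$. For $T\ge1$ one may take $C=D/\sqrt8$, and for $T\ge D^2/8$ one may take $C=1$.*

*In particular, (5) holds as printed whenever $A\le e^{LT}$. This is the case if $L$ also bounds the Lipschitz constant of $b$ and either $T\le1$ or $L\ge\frac12$.*

*Proof.* Put $\delta=W_1(\Phi_\#\rho_n,\Phi_\#\rho(T))$. The triangle inequality and Lemma 5.3 give

$$W_1(\rho_\theta(T),\rho_d)\le\delta+A\epsilon,\qquad \delta\le e^{MT}\,W_2(\rho_n,\rho(T)).$$

We can also couple $\rho_n$ and $\rho(T)$ by leaving their common mass in place. The two samples then differ with probability $\frac12\|w_T\|_1\le\frac12\|w_T\|_2$. Their images under $\Phi$ lie in $\bar\Omega$, so $\delta\le\frac D2\|w_T\|_2$. Inserting Lemma 5.2 into both bounds on $\delta$ yields

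$$\delta\le\min\Big\{e^{MT},\ \frac D{\sqrt{8T}}\Big\}\,e^{\kappa T/2}\,W_2(\rho_d,\rho_n).$$

The minimum is at most $e$ if $MT\le1$, and at most $D\sqrt{M/8}$ otherwise. Its second entry gives the other two values of $C$. The last assertions follow from Lemma 5.1 and (6). ∎

**Remark.** Combining Lemma 5.3 with the classical contraction (3) gives

$$W_2(\rho_\theta(T),\rho_d)\le e^{(M-\lambda)T}W_2(\rho_d,\rho_n)+A\epsilon .$$

This is the original argument in its shortest form. It bounds $W_2$ and has constant $1$ for every $T$. Neither feature is asserted in (5), and our argument does not provide them. On the other hand, with $M=L+\max_{\bar\Omega}\|\nabla^2V\|$ it misses the exponent $L-\lambda$ in (5), whereas (10) improves on that exponent.

It remains to justify the change in the last term of (5). The following example plays no part in the proof above.

**Proposition 5.5.** *Fix $0<\lambda\le1$, $L>\lambda$, $0<M\le L+\lambda$, $T>0$ and $A'<A$. In every sufficiently large dimension there is an instance of (H1)–(H3), with $b$ being $M$-Lipschitz, for which $\rho_d=\rho_n$ and $W_1(\rho_\theta(T),\rho_d)>A'\epsilon$.*

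*Proof.* Let $\Omega$ be the ball of volume $1$ centered at the origin. Its radius $R$ tends to infinity with $d$. Also $R^2\le d/4$, since a ball of radius $\sqrt d/2$ contains a unit cube. Take the stationary solution

$$\rho(t)=\rho_d=\rho_n=-V=1-\frac{\lambda R^2}{d+2}+\frac\lambda2\,(R^2-|x|^2),$$

which is a positive probability density. Let $r(x)=R-|x|$. From $\rho_n\le1+Rr$ and $\int_\Omega r^k\,dx\le k!\,(R/d)^k$ we get

$$\int_\Omega r^2\rho_n\,dx\le\frac{2R^2}{d^2}+\frac{6R^4}{d^3}\le\frac1d. \tag{11}$$

Define

$$a(t)=A^{-2}e^{M(T-t)},\qquad h(t,x)=a(t)+M\min\{r(x),1\},\qquad b=-\frac{h\,x}{R},\qquad s=\lambda x-b.$$

Then $0\le h\le H:=a(0)+M$, and $H$ does not depend on $d$. Almost everywhere, the Jacobian of $b$ is symmetric with eigenvalues in $[-H/R,\,M]$. For large $d$ it follows that $b$ is $M$-Lipschitz and $s$ is $L$-Lipschitz. The field $\nabla\rho=-\lambda x$ is also $L$-Lipschitz.

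We have $|s+\nabla\rho|=|b|\le a+Mr$ and $\|a\|_{L^2(0,T)}=1/A$. By (11), hypothesis (H3) therefore holds with $\epsilon=1/A+2M\sqrt{T/d}$.

The drift points toward the origin, so the confinement is inactive. Along any trajectory, $r_t=r(Z_t)$ satisfies $\dot r_t=h\,(1-r_t/R)\ge0$. Either $r_T>1$, or $r_t\le1$ throughout. In the second case $\dot r_t\ge a(t)+Mr_t-H/R$, so

$$r_T\ge\int_0^Te^{M(T-t)}\big(a(t)-H/R\big)\,dt=1-O(1/R).$$

Since $r$ is $1$-Lipschitz, (11) gives $W_1(\rho_\theta(T),\rho_d)\ge1-O(1/R)-d^{-1/2}$. This lower bound tends to $1$ as $d\to\infty$, while $A'\epsilon\to A'/A<1$. ∎

For example, $\lambda=1$, $L=2$, $M=3$ and $T=1$ give $A=\sqrt{(e^6-1)/6}>8>e^{LT}$. The first term of (5) vanishes in this example, so no choice of $C$ makes (5) true as printed. More generally, for the parameters covered by Proposition 5.5, inequality (5) holds in all dimensions exactly when $A\le e^{LT}$.

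## 6 Conclusion

The error estimate for deterministic diffusion follows from its own Lipschitz hypothesis and the identity (1). It requires no optimal map, no displacement convexity and no convergence of the forward process to equilibrium. The same argument halves the exponent in the initialization error and keeps the linear dependence on the score matching error, with the best dimension-free coefficient.

## References

Albergo, M. S.; and Vanden-Eijnden, E. 2023. Building normalizing flows with stochastic interpolants. In *International Conference on Learning Representations*.

Ambrosio, L.; Gigli, N.; and Savaré, G. 2005. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Arbel, M.; Korba, A.; Salim, A.; and Gretton, A. 2019. Maximum mean discrepancy gradient flow. *Advances in Neural Information Processing Systems*, 32. arXiv:1906.04370.

Benton, J.; Deligiannidis, G.; and Doucet, A. 2024. Error bounds for flow matching methods. *Transactions on Machine Learning Research*. arXiv:2305.16860.

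Bolley, F.; and Carrillo, J. A. 2014. Nonlinear diffusion: geodesic convexity is equivalent to Wasserstein contraction. *Communications in Partial Differential Equations*, 39.

Bonnet, B.; and Frankowska, H. 2021. Differential inclusions in Wasserstein spaces: the Cauchy–Lipschitz framework. *Journal of Differential Equations*, 271: 594–637.

Brezis, H. 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Carrillo, J. A.; Gwiazda, P.; and Skrzeczkowski, J. 2026. A new formula for the Wasserstein distance between solutions to (nonlinear) continuity equations. arXiv:2603.25634.

Chen, S.; Chewi, S.; Li, J.; Li, Y.; Salim, A.; and Zhang, A. R. 2023. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In *International Conference on Learning Representations*. arXiv:2209.11215.

Elamvazhuthi, K.; Zhang, X.; Jacobs, M.; Oymak, S.; and Pasqualetti, F. 2024. A score-based deterministic diffusion algorithm with smooth scores for general distributions. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 38.

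Fournier, N.; and Perthame, B. 2019. Monge–Kantorovich distance for PDEs: the coupling method. arXiv:1903.11349.

Kwon, D.; Fan, Y.; and Lee, K. 2022. Score-based generative modeling secretly minimizes the Wasserstein distance. *Advances in Neural Information Processing Systems*, 35. arXiv:2212.06359.

McCann, R. J. 1997. A convexity principle for interacting gases. *Advances in Mathematics*, 128: 153–179.

Otto, F. 2001. The geometry of dissipative evolution equations: the porous medium equation. *Communications in Partial Differential Equations*, 26: 101–174.

Otto, F.; and Westdickenberg, M. 2005. Eulerian calculus for the contraction in the Wasserstein distance. *SIAM Journal on Mathematical Analysis*, 37: 1227–1255.

Song, Y.; Sohl-Dickstein, J.; Kingma, D. P.; Kumar, A.; Ermon, S.; and Poole, B. 2021. Score-based generative modeling through stochastic differential equations. In *International Conference on Learning Representations*.
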